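# OPTIMAL DIMENSION-FREE RATES FOR MINIMAX PROBLEMS WITH A SAMPLED INNER MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ermoliev, Gaivoronski and Nedeva proved that a minimax problem which is convex and Lipschitz in the outer variable can be solved by sampling the inner variable. They assume compactness and continuity, and that a sampled point is always $\varepsilon$-optimal for the inner problem with probability at least $\gamma(\varepsilon)>0$. Their theorem gives no rate.

Under the same assumptions we construct a procedure that uses neither $\gamma$ nor prescribed step sizes and converges with probability 1. Its expected error after $s$ samples is at most of order $\inf_\varepsilon[\varepsilon+(s\gamma(\varepsilon))^{-1/2}]$. In the worst case over all dimensions, no method improves on this by more than an absolute constant. This holds for every prescribed lower bound on $\gamma$ that is nondecreasing, at most $1/4$, and tends to zero with $\varepsilon$. We also obtain matching bounds in a given, sufficiently large dimension when $\gamma$ is prescribed at one accuracy.

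## 1. INTRODUCTION

Suppose that a decision $x\in X\subset R^n$ incurs a cost $v(x,y)$, and that the distribution $H$ of $y\in Y\subset R^m$ is known only to lie in the set $K$ defined by $\int q^i\,dH\le0$, $i=1,\dots,l$. To guard against the worst such distribution one minimizes

$$T(x)=\max_{H\in K}\int v(x,y)\,dH(y).\tag{1}$$

Ermoliev, Gaivoronski and Nedeva [1] used duality to bring (1) into the form

$$\min_{x\in X}F(x),\qquad F(x)=\max_{y\in Y}f(x,y),\tag{2}$$

where $f$ need not be concave in $y$. Let $F^*$ be the optimal value of (2), $X^*$ its solution set, and $\pi$ the projection onto $X$.

Their stochastic procedure [1, Section 5], [2] retains one point $y^s$ and draws $N_s$ more from a probability measure $P$ on $Y$. It takes for $y^{s+1}$ the point among all these with the largest value of $f(x^s,\cdot)$, and sets

$$x^{s+1}=\pi[x^s-\rho_sf_x(x^s,y^{s+1})].\tag{3}$$

The quality of the sampling is measured by

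$$\gamma(\varepsilon)=\inf_{x\in X}P\{y:f(x,y)\ge F(x)-\varepsilon\}.$$

We keep their assumptions on the problem throughout.

**A1.** $X$ is convex and compact, with diameter at most $D$, and $Y$ is compact.

**A2.** $f$ is continuous, is convex in $x$, and has (measurably chosen) subgradients with $\|f_x(x,y)\|\le C$.

**A3.** $\gamma(\varepsilon)>0$ for all $\varepsilon>0$.

Theorem 6 of [1] states that the distance from $x^s$ to $X^*$ tends to zero in the mean if $\rho_s\to0$ and $\sum\rho_s=\infty$. Convergence with probability 1 requires a further summability condition on the step sizes.

The purpose of this paper is to replace that theorem by a sharp one. We give a procedure, with $D$ as its only parameter, whose output $z^s$ after $s$ samples converges to $X^*$ with probability 1 and satisfies

$$EF(z^s)-F^*\le\inf_{\varepsilon>0}\left[2\varepsilon+\frac{56\,CD}{\sqrt{s\gamma(\varepsilon)}}\right].\tag{4}$$

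We then show that (4) is optimal among bounds independent of $n$. This remains so for methods that choose the points $y$ adaptively and learn the entire function $f(\cdot,y)$ at each of them.

The closest earlier upper bounds are of two kinds; we quote them for $C=D=1$.

- The scenario approach stores all samples and solves the sampled problem. It reaches accuracy $\varepsilon$ with $O(n/\gamma(\varepsilon))$ samples [3–5].
- If $\gamma(\varepsilon)$ is known, one can maximize over a fresh batch of suitable size at each subgradient step. Up to logarithms this takes $\varepsilon^{-2}/\gamma(\varepsilon)$ samples; see [6], and [7] for sequential methods with a prescribed violation probability.

The order of (4) is therefore familiar when $\gamma$ is known. What is new in (4) is that a single procedure attains it for every $\gamma$, with no logarithmic loss.

The closest lower bound concerns the maximum of $N$ functions, where $\gamma\ge1/N$. In high dimension that problem takes $N\varepsilon^{-2/3}+\varepsilon^{-2}$ evaluations, up to logarithms [8, 9]. To our knowledge it was open whether the cost under A1–A3 is closer to $\varepsilon^{-2/3}/\gamma+\varepsilon^{-2}$ or to $\varepsilon^{-2}/\gamma$. We prove the latter. Lower bounds of product form are known for other goals, namely a small violation probability [10] and a small conditional value-at-risk [11], but they do not impose A3. That assumption is the difficulty: it allows $F$ to be estimated at any $M$ preassigned points from about $(\ln M)/\gamma(\varepsilon)$ samples.

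Our lower bounds apply to classes defined by $C$, $D$ and $\gamma$ alone. Additional regularity in $y$ on a low-dimensional set $Y$ can permit faster methods, for example by applying [9] to a grid.

Section 2 describes the procedure and proves (4). Section 3 shows that no prescribed step sizes give (3), with constant $N_s$, the same property. Section 4 contains the dimension-free lower bound, and Section 5 treats a given dimension.

## 2. A STOCHASTIC PROCEDURE WITHOUT STEP SIZES

We combine Polyak's random method for convex inequalities [12] with the rule, familiar from level methods [13], of aiming between a lower and an upper bound. Here the upper bound is only a sample estimate and may be wrong, so it is recomputed in every round. Each round doubles the sample size and halves the gap, up to a statistical error. That error decreases more slowly than the gap contracts, so the earlier rounds cost only a constant factor.

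Write $a_+=\max\{a,0\}$. All points are drawn independently from $P$.

**Description of the Algorithm**

Choose $z_0\in X$ and put $L_0=-\infty$. Round $k=0,1,\dots$ uses $N=2^k$ and has three steps.

1. Draw $N$ points, and let $y$ be one with the largest value of $f(z_k,\cdot)$. Put
$$U=f(z_k,y),\qquad L=\max\{L_k,\;U-D\|f_x(z_k,y)\|\},\qquad h=(L+U)/2.$$

2. Put $x^1=z_k$. For $t=1,\dots,N$ draw $y^t$ and compute
$$\Delta_t=(f(x^t,y^t)-h)_+,\qquad g_t=f_x(x^t,y^t),\qquad x^{t+1}=\pi\left[x^t-\frac{\Delta_t}{\|g_t\|^2}g_t\right].$$
If $g_t=0$, put $x^{t+1}=x^t$. Let $Q=\sum_t\Delta_t^2/\|g_t\|^2$, where $0/0=0$ and $a/0=\infty$ for $a>0$.

3. If $Q>D^2$, put $z_{k+1}=z_k$ and $L_{k+1}=\max\{L,h\}$. Otherwise put $z_{k+1}=N^{-1}\sum_{t=1}^Nx^t$ and $L_{k+1}=L$.

Let $z^s$ and $L^s$ be the values of $z_k$ and $L_k$ after the last round completed within $s$ samples. Each sample costs one value of $f$ and at most one subgradient. Only a fixed number of vectors is stored.

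**Theorem 1.** *Assume that A1–A3 hold. Then:*

*1. $L^s\le F^*$ for all $s$.*

*2. For all $s\ge1$, $\varepsilon>0$ and $\lambda>0$,*
$$\Pr\left\{F(z^s)-F^*>2\varepsilon+\frac{(8+40\lambda)CD}{\sqrt{s\gamma(\varepsilon)}}\right\}\le4e^{-\lambda^2},\tag{5}$$
*and inequality (4) holds.*

*3. With probability 1, $F(z^s)\to F^*$, $L^s\to F^*$ and $\min_{x\in X^*}\|z^s-x\|\to0$. The last convergence also holds in the mean.*

**Proof**

1\. We first check the lower bounds. The subgradient inequality gives
$$F^*\ge\min_{x\in X}f(x,y)\ge U-D\|f_x(z_k,y)\|.$$
Next suppose that $h\ge F^*$, and take $x^*\in X^*$. Whenever $\Delta_t>0$,
$$\langle g_t,x^t-x^*\rangle\ge f(x^t,y^t)-f(x^*,y^t)\ge\Delta_t.$$
Hence $g_t\ne0$ and
$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-\Delta_t^2/\|g_t\|^2.$$
Summing gives $Q\le D^2$. Thus $Q>D^2$ implies $h<F^*$, and the first assertion follows by induction.

2\. Multiplying $f$ by a positive constant does not change the points generated, so we may assume $CD=1$. Any two values of $F$ then differ by at most 1, and (4), (5) are trivial for $\varepsilon>1$. Fix $\varepsilon\le1$, write $\gamma=\gamma(\varepsilon)$, and set
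$$G_k=\min\{F(z_k)-L_k,\;2\}.$$
Note that $F(z_k)-F^*\le G_k$ and $G_0=2$.

In round $k$, let $J_k=1$ if $U<F(z_k)-\varepsilon$, and $J_k=0$ otherwise. Let
$$\zeta_k=(F(z_{k+1})-h-\varepsilon)_+\quad\text{if }J_k=0\text{ and }Q\le D^2,$$
and $\zeta_k=0$ otherwise. We claim that
$$G_{k+1}\le\tfrac12G_k+\varepsilon+2J_k+\zeta_k.\tag{6}$$

This is clear if $J_k=1$. Let $J_k=0$. Since $L\ge L_k$ and $L\ge U-1\ge F(z_k)-2$, we have $F(z_k)-L\le G_k$. If $Q>D^2$, then
$$F(z_{k+1})-L_{k+1}\le F(z_k)-h=\tfrac12(F(z_k)-L)+\tfrac12(F(z_k)-U)\le\tfrac12G_k+\varepsilon.$$
If $Q\le D^2$, then, because $U\le F(z_k)$,
$$F(z_{k+1})-L_{k+1}=(F(z_{k+1})-h)+\tfrac12(U-L)\le\varepsilon+\zeta_k+\tfrac12G_k.$$
This proves (6).

3\. We now estimate the random terms. The probability that $J_k=1$ is at most $(1-\gamma)^N\le e^{-N\gamma}$. Therefore
$$E\exp(N\gamma J_k^2)\le2.\tag{7}$$

Condition on everything up to the end of step 1 of round $k$, and suppose that $J_k=0$. Put $d_t=(F(x^t)-h-\varepsilon)_+$. From $h\ge U-\frac12$ and $F(x^t)\le F(z_k)+1\le U+\varepsilon+1$ we get $d_t\le\frac32$. On this range concavity gives $1-e^{-d_t^2}\ge d_t^2/3$.

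Given the past, the event $f(x^t,y^t)\ge F(x^t)-\varepsilon$ has probability at least $\gamma$, and it implies $\Delta_t\ge d_t$. Hence
$$E[e^{-\Delta_t^2}\mid\text{past}]\le1-\gamma(1-e^{-d_t^2})\le e^{-\gamma d_t^2/3}.$$
Taking conditional expectations successively, we obtain
$$E\exp\Big(\frac\gamma3\sum_td_t^2-\sum_t\Delta_t^2\Big)\le1.$$

On the event $Q\le D^2$ we have $\sum\Delta_t^2\le C^2Q\le1$. On the same event $\sum d_t^2\ge N\zeta_k^2$, since $(F(x)-h-\varepsilon)_+^2$ is convex in $x$. In all other cases $\zeta_k=0$. Removing the conditioning gives
$$E\exp(N\gamma\zeta_k^2/3)\le e+1<4.\tag{8}$$

4\. Introduce the Orlicz norm
$$\|Z\|_\psi=\inf\{a>0:E\exp(Z^2/a^2)\le4\}.$$
By (7), (8) and the triangle inequality,
$$\|2J_k+\zeta_k\|_\psi\le\frac{2+\sqrt3}{\sqrt{2^k\gamma}}\le\frac4{\sqrt{2^k\gamma}}.$$

Suppose that $j$ rounds are completed within $s$ samples. Since $j+1$ rounds use $2(2^{j+1}-1)$ samples, $2^j>s/4$. Iterating (6) yields
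$$G_j\le2^{1-j}+2\varepsilon+Z,\qquad Z=\sum_{k<j}2^{k+1-j}(2J_k+\zeta_k).$$
Here $2^{1-j}\le8/s\le8/\sqrt{s\gamma}$, and
$$\|Z\|_\psi\le\frac{8\cdot2^{-j}}{\sqrt\gamma}\sum_{k<j}2^{k/2}\le\frac{20}{\sqrt{2^j\gamma}}\le\frac{40}{\sqrt{s\gamma}}.$$
Markov's inequality gives (5), with $G_j$ in place of $F(z^s)-F^*$. Jensen's inequality gives $EZ\le\sqrt{\ln4}\,\|Z\|_\psi$. Since $8+40\sqrt{\ln4}<56$, we obtain (4).

5\. Take $\lambda=s^{1/4}$ in the tail bound for $G_j$. By the Borel–Cantelli lemma, $\limsup G_j\le2\varepsilon$ with probability 1. As $\varepsilon$ is arbitrary, $F(z^s)-L^s\to0$ with probability 1. The remaining assertions follow from $L^s\le F^*\le F(z^s)$, the continuity of $F$, the compactness of $X$ and bounded convergence. This completes the proof.

**Example.** Suppose that $\gamma(\varepsilon)\ge c\varepsilon^d$ for small $\varepsilon$. Then (4) is $O(s^{-1/(d+2)})$, although the algorithm knows neither $c$ nor $d$. If we apply (5) after round $j$ with $\lambda^2=2\ln j$ and $\varepsilon=(2^{-j}\ln j)^{1/(d+2)}$, we also find that
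$$F(z^s)-F^*=O\big((s^{-1}\ln\ln s)^{1/(d+2)}\big)\quad\text{with probability 1}.$$

**Remark 1.** Theorem 1 applies to problem (1) as follows. Let A1 hold, let $v$ satisfy A2, and let the $q^i$ be continuous. Suppose that some distribution $\bar H$ has $\int q^i\,d\bar H\le-\sigma<0$ for all $i$. Lagrange duality gives
$$T(x)=\min_{u\ge0}\max_{y\in Y}\Big[v(x,y)-\sum_iu_iq^i(y)\Big].$$
Integrating against $\bar H$ shows that every optimal $u$ satisfies $\sigma\sum u_i\le\max v-\min v$. We may therefore take $(x,u)$, restricted by this inequality, as the outer variable in (2). The error in $T(x)$ is at most the error in (2). Assumption A3 follows from uniform continuity whenever $P$ has support $Y$.

## 3. PRESCRIBED STEP SIZES

Theorem 1 cannot be obtained by a better analysis of (3) with constant sample size. Small steps are too slow when $\gamma$ is large, and large steps are unsafe when $\gamma$ is small.

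**Theorem 2.** *Assume that (3) is run with $N_s=N$ and a fixed sequence $\rho_s>0$, $\rho_s\to0$. Then there is a constant $c>0$ with the following property. For infinitely many $s$, some problem satisfying A1–A3 with $n=1$, $C=D=1$, and some starting point, give*
$$EF(x^s)-F^*\ge c\,s^{1/6}\inf_{\varepsilon>0}\big[\varepsilon+(s\gamma(\varepsilon))^{-1/2}\big].$$

**Proof.** Let $S_k$ be the sum of $\rho_t$ over $2^k\le t<2^{k+1}$.

1\. Suppose that $S_k\le2^{k/3}$ for all large $k$. Then $\sum_{t<s}\rho_t\le as^{1/3}$ for some $a\ge1$ and all $s\ge1$. Let $Y$ be a single point, $X=[0,1]$, $x^0=1$ and $f(x,y)=x/(2as^{1/3})$. Then $x^s\ge\frac12$, so the error is at least $1/(4as^{1/3})$. The infimum equals $s^{-1/2}$.

2\. Otherwise $S_k>2^{k/3}$ for infinitely many $k$. Take such a $k\ge6$, so large that $\rho_t\le\frac12$ for $t\ge2^k$. Divide its block of indices into at most $2^{k/3}/2$ intervals of length at most $w=\lceil4\cdot2^{2k/3}\rceil$. On one of them the step sizes sum to more than 2. Let $x^s$ be the point reached at the end of this interval, so that $w\le5s^{2/3}$.

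Take $X=[-\frac12,\frac12]$, $Y=\{0,1\}$, $f(x,0)=x$, $f(x,1)=-x$ and $P\{1\}=1/(2Nw)$. With probability at least $\frac12$, only the point 0 is drawn during the interval.

In that event the point 1 can remain the retained point only while $x^t\le0$, and it moves $x^t$ to the right. Such steps have total length at most 1. Once the point 0 is retained it stays, and the remaining steps carry the iterate to $-\frac12$. Thus $EF(x^s)-F^*\ge\frac14$. Since $\gamma\ge1/(2Nw)$, the infimum is at most $(10N)^{1/2}s^{-1/6}$. This completes the proof.

## 4. A LOWER BOUND FOR ALL METHODS

By a *method* we mean any randomized rule that knows $X$, $Y$, $P$ and the family from which $f$ is taken. It examines at most $s$ points of $Y$, each chosen in the light of the earlier observations, and returns a point $z\in X$. Examining $y$ discloses the whole function $f(\cdot,y)$. Memory and computation are unrestricted. The algorithm of Section 2 is such a method.

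Both lower bounds use the following device. The set $Y$ is finite, $|Y|\ge s$, and $P$ is uniform. Each point has a *type*, with a fixed number of points of each type. The function $f(\cdot,y)$ depends only on the type of $y$ and on a parameter $\theta$ from a finite set. We choose $\theta$ and the arrangement of the types independently and uniformly at random. A lower bound for this random problem holds for at least one member of the family.

We may assume that exactly $s$ distinct points are examined. The unexamined points are interchangeable at every stage. Hence the successive types form a sample without replacement, independent of $\theta$ and of the method's own random choices. The output is determined by those choices, the sequence of types and the functions disclosed.

**Theorem 3.** *Assume that*

*1. $\Gamma$ is a nondecreasing function on $(0,\infty)$ with $0<\Gamma\le\frac14$.*

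*2. $\Gamma(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Put*
$$r(s)=\min\Big\{1,\;\inf_{\varepsilon>0}\big[\varepsilon+(s\Gamma(\varepsilon))^{-1/2}\big]\Big\}.$$
*Then for every $s\ge1$ there is a finite family of problems, with common $X$, $Y$, $P$ and a dimension depending on $s$ and $\Gamma$, such that:*

*1. Each problem is affine in $x$ and satisfies A1–A3 with $C=D=1$ and $\gamma(\varepsilon)\ge\Gamma(\varepsilon)$ for all $\varepsilon>0$.*

*2. Every method examining at most $s$ points has $EF(z)-F^*\ge r(s)/32$ on some problem of the family.*

By Theorem 1, the expected error of our algorithm is at most $56\,r(s)$ on every problem with $C=D=1$ and $\gamma\ge\Gamma$. The minimax error of this class is therefore determined up to an absolute constant.

The construction rests on two standard properties of an increasing event under a product measure (see [14]). Switching one coordinate on cannot decrease its probability, and the average increase over the coordinates is small. The first property will place each sampled function below $F$. The second will make most of them nearly equal to $F$ at any given point.

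**Proof**

1\. *Parameters.* Put $\delta=r(s)/4$ and $p=2\delta^2$. Taking $\varepsilon=\delta$ in the definition of $r(s)$ gives $s\Gamma(\delta)\delta^2\le\frac19$. Choose a rational $\alpha\in[2\Gamma(\delta),3\Gamma(\delta)]$ and put $\alpha_*=1/(12s)$. Then $\alpha+\alpha_*<1$ and
$$s(\alpha p+\alpha_*)\le\tfrac23+\tfrac1{12}=\tfrac34.\tag{9}$$
By assumption 2 there is an integer $M\ge1$ with $\Gamma(M^{-1/2})\le\alpha_*$.

The types are $0,1,\dots,M$ and $*$. Each type $i=1,\dots,M$ occupies a fraction $\alpha/M$ of $Y$, type $*$ occupies a fraction $\alpha_*$, and the rest has type 0.

2\. *The problems.* Let $\omega$ range over the subsets of $\{1,\dots,M\}$, with probabilities
$$\mu(\omega)=p^{|\omega|}(1-p)^{M-|\omega|}.$$
The parameter $\theta$ assigns a bit $\theta_\omega$ to every $\omega$. Write $\theta[\omega]$ for the list of the bits $\theta_{\omega'}$ with $\omega'\supseteq\omega$.

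Take a Euclidean space with one basis vector $e(\omega,b)$ for each $\omega$ and each possible value $b$ of that list. Define
$$u_\theta=\sum_\omega\sqrt{\mu(\omega)/2}\;e(\omega,\theta[\omega]),\qquad u_{\theta,i}=\sum_{\omega\ni i}\sqrt{\mu(\omega)/2}\;e(\omega,\theta[\omega]).$$
Let $X$ be the convex hull of all the $u_\theta$. These vectors have nonnegative coordinates and squared norm $\frac12$, so $X$ has diameter at most 1.

To the types $*$, $i$ and 0 we attach the functions
$$f_*(x)=-2\delta\langle u_\theta,x\rangle,\qquad f_i(x)=-\frac{2\delta}p\langle u_{\theta,i},x\rangle,\qquad f_0(x)=-\delta.$$
Since $\|u_{\theta,i}\|^2=p/2$, their gradients have norms $\sqrt2\,\delta$, 1 and 0. Thus A1 and A2 hold with $C=D=1$.

3\. *The function $F$.* For another parameter $\theta'$ put
$$A=\{\omega:\theta[\omega]=\theta'[\omega]\}.$$
Then
$$f_*(u_{\theta'})=-\delta\mu(A),\qquad f_i(u_{\theta'})=-\delta\mu(A\mid i\in\omega).$$
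If $\omega\in A$, every superset of $\omega$ is in $A$. Consequently $\mu(A\mid i\in\omega)\ge\mu(A)$. By linearity,
$$-\delta\le f_i(x)\le f_*(x)\le0\qquad\text{on }X.$$
Hence $F=f_*$, and $F^*=-\delta$ is attained at $u_\theta$.

4\. *The function $\gamma$.* By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^M\big[\mu(A\mid i\in\omega)-\mu(A)\big]=\frac1p\operatorname{Cov}_\mu(1_A,|\omega|)\le\frac{\sqrt{Mp}}{2p}.$$
Using linearity again, we find for every $x\in X$ that
$$\frac1M\sum_{i=1}^M[F(x)-f_i(x)]\le\frac{\delta}{2\sqrt{Mp}}\le\frac1{2\sqrt M}.$$
The terms are nonnegative, so at least half of them are at most $M^{-1/2}$. There are now three cases.

- If $\varepsilon\ge\delta$, then $\gamma(\varepsilon)=1$.
- If $M^{-1/2}\le\varepsilon<\delta$, then $\gamma(\varepsilon)\ge\alpha/2\ge\Gamma(\delta)\ge\Gamma(\varepsilon)$.
- If $\varepsilon<M^{-1/2}$, then $\gamma(\varepsilon)\ge\alpha_*\ge\Gamma(M^{-1/2})\ge\Gamma(\varepsilon)$.

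This proves the first assertion.

5\. *The error.* For any $z\in X$ and any $\omega$, the coordinates $z(\omega,b)$ are nonnegative and their sum over $b$ is $\sqrt{\mu(\omega)/2}$. Put
$$V_\omega=\sqrt{2/\mu(\omega)}\;z(\omega,\theta[\omega])\in[0,1].$$
Then
$$F(z)-F^*=\delta\sum_\omega\mu(\omega)(1-V_\omega).\tag{10}$$

Call $\omega$ *covered* if some examined point has type $*$ or a type $i\in\omega$. This event depends only on the sequence of types. Its probability is at most $s(\alpha|\omega|/M+\alpha_*)$. By (9), the $\mu$-average of these probabilities is at most $\frac34$.

The function $f_i$ involves only bits attached to sets containing $i$. Fix the method's random choices and a sequence of types for which $\omega$ is not covered. Reversing the bit $\theta_\omega$ then changes none of the disclosed functions, so it leaves the output $z$ unchanged. It does change $\theta[\omega]$, and therefore the two resulting values of $V_\omega$ sum to at most 1. It follows that
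$$E[1-V_\omega\mid\omega\text{ is not covered}]\ge\tfrac12.$$
Substituting in (10) gives
$$EF(z)-F^*\ge\delta\cdot\tfrac12\cdot\tfrac14=r(s)/32.$$
This completes the proof.

**Remark 2.** Assumption 2 cannot be omitted. Let $C=D=1$ and suppose that $\gamma(\varepsilon)\ge\gamma_0>0$ for all $\varepsilon$. Then $P\{f(x,y)=F(x)\}\ge\gamma_0$ for every $x$.

Work in the affine hull of $X$. Apply $I$ steps of the projected subgradient method to $F$, with step size $\rho=I^{-1/2}$. Take the gradients at $\tilde x^t=(1-\rho)x^t+\rho w^t$, where the $w^t$ are independent and uniform on $X$. With probability 1, $F$ is differentiable at all the $\tilde x^t$. The usual estimate bounds the error of their average by $2I^{-1/2}$.

Let $G\le F$ be the maximum of $s$ sampled functions. Wherever $G(\tilde x^t)=F(\tilde x^t)$, the only subgradient of $G$ is $\nabla F(\tilde x^t)$. The same run can therefore be performed with $G$, except with probability at most $Ie^{-\gamma_0s}$. Choosing $I=\lceil e^{\gamma_0s/2}\rceil$ gives expected error $O(e^{-\gamma_0s/4})$ from $s$ examined points.

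## 5. PROBLEMS OF A GIVEN DIMENSION

The dimension in Theorem 3 is very large. If $\gamma$ is prescribed only at one accuracy proportional to the target $\delta$, dimension $O(\delta^{-2})$ suffices, and the dependence on $n$ can be determined. The construction uses Gilbert's greedy code [15]. Large families of separated points were also used for sample size lower bounds in stochastic convex optimization in [16].

Fix $0<\eta\le\frac14$. Consider the problems in $R^n$ that satisfy A1–A3 with $C=D=1$ and $\gamma(\eta\delta)\ge\gamma_0$. Let $S(n,\delta,\gamma_0)$ be the least number of examined points with which some method achieves $F(z)-F^*\le\delta$, with probability at least $\frac23$, on all of them.

**Theorem 4.** *There are positive constants $c(\eta)$, $n_0(\eta)$ and an absolute constant $c_1$ such that, if $0<\gamma_0\le\frac14$ and $\min\{n,\delta^{-2}\}\ge n_0(\eta)$, then*
$$c(\eta)\frac{\min\{n,\delta^{-2}\}}{\gamma_0}\le S(n,\delta,\gamma_0)\le c_1\frac{\min\{n,\delta^{-2}\}}{\gamma_0}.$$

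**Proof**

1\. *Upper bound.* Inequality (5), with $\varepsilon=\eta\delta$ and $\lambda=2$, shows that $s\ge176^2/(\delta^2\gamma_0)$ samples suffice.

For the other term we use the following result of [3]. For a convex program in $n+1$ variables with $s$ independently sampled constraints, ties being broken by a fixed strictly convex criterion, the expected violation probability of the solution is at most $(n+1)/(s+1)$.

Apply it to the minimization of $t$ subject to $x\in X$ and $f(x,y^j)\le t$, $j=1,\dots,s$. The solution $(z,t)$ has $t\le F^*$. If $s\ge3(n+1)/\gamma_0$, Markov's inequality gives $P\{f(z,y)>t\}<\gamma_0$ with probability at least $\frac23$. Since $\gamma(\eta\delta)\ge\gamma_0$, this forces $F(z)-\eta\delta\le t\le F^*$.

2\. *The code.* Put
$$\beta=\eta/6,\qquad b=\lceil(e/\beta)^2\rceil,\qquad\nu=\big\lfloor\min\{n/b,\;1/(18\delta^2)\}\big\rfloor,\qquad n_0=8b/\beta.$$
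Then $\nu\ge\min\{n,\delta^{-2}\}/(2b)$ and $\beta\nu\ge4$.

Let $\Theta\subset\{1,\dots,b\}^\nu$ be a maximal set of words, any two of which agree in at most $\beta\nu$ positions. By the Chernoff bound, the fraction of all words agreeing with a given word in more than $\beta\nu$ positions is at most
$$\left(\frac e{\beta b}\right)^{\beta\nu}\le b^{-\beta\nu/2}.$$
Maximality therefore gives $|\Theta|\ge b^{\beta\nu/2}$.

3\. *The problems.* In $R^{\nu b}\subset R^n$ put
$$u_\theta=(2\nu)^{-1/2}\sum_{i=1}^\nu e(i,\theta_i),\qquad\theta\in\Theta,$$
and let $X$ be the convex hull of these vectors. Its diameter is at most 1. For the true parameter $\theta$ write $t_i(x)=\sqrt{2\nu}\,x(i,\theta_i)\in[0,1]$.

Choose a rational $\alpha\in[2\gamma_0,3\gamma_0]$. Each type $i=1,\dots,\nu$ occupies a fraction $\alpha/\nu$ of $Y$ and carries the function $-3\delta t_i(x)$. The remaining points carry the constant $-3\delta$. All gradients have norm at most $3\delta\sqrt{2\nu}\le1$. Moreover,
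$$F(x)=-3\delta\min_it_i(x),\qquad F^*=-3\delta,$$
and A3 holds because every type has positive measure.

Write $x\in X$ as a convex combination of the vectors $u_{\theta'}$, and let $\lambda$ be the weight of $u_\theta$. Then $t_i(x)\ge\lambda$ for every $i$. By the choice of $\Theta$, the average of the $t_i(x)$ is at most $\lambda+\beta$. Hence at least half of the indices satisfy $t_i(x)\le\min_jt_j(x)+2\beta$. Since $6\beta\delta=\eta\delta$, we obtain $\gamma(\eta\delta)\ge\alpha/2\ge\gamma_0$.

4\. *The error.* If $F(z)-F^*\le\delta$, then $t_i(z)\ge\frac23$ for all $i$. For each $i$ the numbers $\sqrt{2\nu}\,z(i,a)$, $a=1,\dots,b$, sum to 1. A given $z$ is thus $\delta$-optimal for at most one $\theta$.

Let $s\le\beta\nu/(48\gamma_0)$. The expected number of examined points with a nonconstant function is $\alpha s\le\beta\nu/16$. With probability at least $\frac34$ there are at most $\beta\nu/4$ of them.

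Fix such a sequence of types and the method's random choices. The output depends on at most $\beta\nu/4$ letters of $\theta$, so it takes at most $b^{\beta\nu/4}$ values. The overall probability of success is therefore at most
$$\frac14+\frac{b^{\beta\nu/4}}{|\Theta|}\le\frac14+\frac1b<\frac23.$$
The lower bound follows with $c(\eta)=\beta/(96b)$. This completes the proof.

**Remark 3.** In the class of Theorem 4, the order $n/\gamma_0$ of the scenario approach is optimal among all methods when $n\le\delta^{-2}$. The algorithm of Section 2 has optimal order when $n\ge\delta^{-2}$. We have not determined the dependence on $n$ when a lower bound for $\gamma$ is prescribed at all accuracies simultaneously.
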